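\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\SER}{\mathrm{SER}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Energy-tilted superposition codes: moving the message passing threshold to capacity at the encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Superposition codes with a Gaussian dictionary and equal powers are decoded by approximate message passing (AMP) only up to a threshold below capacity. We ask what happens if the encoder favors some codewords according to their energy. For centered sections and the section error rate, we prove the following. 1) The tilted code obeys an explicit density evolution. This holds at every section size $B$ for small tilts, and at large $B$ for positive tilts up to the signal to noise ratio that leave a positive rate. 2) For every $B$ and target error rate, and all signal to noise ratios but at most one, tilting strictly raises the AMP threshold. As $B$ grows, it raises it to capacity. 3) For large $B$, a greedy encoder and a \emph{single} AMP iteration achieve every rate below capacity, each in one pass over the dictionary. A matching converse gives the largest rate that one iteration can decode, as a function of the dictionary size. We give an efficient encoder only for 3).
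\end{abstract}

\vspace{0.4cm}
A superposition code \cite{JB12} sends over the Gaussian channel a sum of $L$ columns of a random dictionary, one from each of $L$ sections of size $B$. Barbier and Krzakala \cite{BK14} introduced an AMP decoder for these codes and found that enlarging $B$ has two opposite effects. The optimal threshold rises to the capacity $C$, while the AMP threshold falls to $R_\infty$, where
\[
C=\tfrac12\log(1+\snr),\qquad R_\infty=\frac{\snr}{2(1+\snr)}
\]
(rates are in nats). They asked which signal distribution suits AMP best. The usual remedies are unequal powers \cite{JB14,RGV17,BK17}, spatial coupling \cite{BK17,BDM16,RHV21} and matched outer codes \cite{LLP21}. In all of them the signal is drawn independently of the dictionary. In the capacity proofs for the first two, the number of iterations grows as the gap to capacity closes.

The encoder, however, knows the dictionary. \emph{Are some codewords of the plain equal-power code easier for AMP than others, and how much rate do the easy ones carry?} We show that they can carry the whole capacity. Weight the codewords exponentially in their energy, so that the typical energy is multiplied by $1+\theta$, and scale them back to unit power. The channel then splits according to
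\begin{equation}\label{eq:split}
(1+\theta)(1+\kappa)=1+\snr .
\end{equation}
AMP behaves as on an ordinary code with signal to noise ratio $\kappa$, helped by a side channel of strength $\theta$ (Theorem~\ref{th:DE}, under the restrictions on $\theta$ and $B$ in Lemma~\ref{lem:Z}). For $0<\theta\le\snr$ and $B\to\infty$, it decodes at all rates below
\begin{equation}\label{eq:Rstar}
R^*(\theta)=\frac12\log(1+\theta)+\frac{\kappa}{2(1+\kappa)} .
\end{equation}
This is the capacity at signal to noise ratio $\theta$ plus the AMP threshold at signal to noise ratio $\kappa$. It increases from $R^*(0)=R_\infty$ to $R^*(\snr)=C$.

For large $B$ these rates are attained by a greedy encoder and one iteration (Theorem~\ref{th:greedy}). A given section error rate is then exceeded with probability at most $e^{-cM}$, where $M$ is the block length. In comparison, the bound of \cite{RV19} for $T$ iterations with power allocation is exponential in $M/(\log M)^{2T}$. Theorem~\ref{th:converse} shows that the rates are optimal for one iteration. The price is a dictionary whose rate exceeds that of the code.

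Several ingredients are borrowed. Creating correlations by a search within bins is the principle of Marton and dirty paper coding \cite{Marton,Costa}, and our greedy encoder can be read as dirty paper coding with $L$ layers. Binned superposition codes with exhaustive search appear in \cite{VT12}, and greedy column selection is used for compression in \cite{VST14,RV26}. Vector precoding selects signals of low energy \cite{MGM08}, and codewords are perturbed numerically to help a given decoder in \cite{KG24}. Our proofs use the planting method \cite{AC08,KZ09} and the state evolution theorem of \cite{BMN20}. We know of no earlier treatment of the tilted code or of the one-iteration limit.

Sec.~\ref{sec:codes} defines the codes and Sec.~\ref{sec:free} computes their free entropy. The decoder is given in Sec.~\ref{sec:amp} and analyzed in Sec.~\ref{sec:DE}. Sec.~\ref{sec:greedy} treats the greedy encoder and Sec.~\ref{sec:converse} the converse.

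\section{Tilted superposition codes}\label{sec:codes}

Fix $B\ge2$ and a \emph{dictionary rate} $\rho>0$. Put $\alpha=(\log B)/\rho$, $M=\lceil\alpha L\rceil$, $N=LB$ and $\sigma^2=1/\snr$. The $M\times N$ dictionary $F=[F_1\cdots F_L]$ has i.i.d.\ $\cN(0,1/L)$ entries. We center the sections by using the unit vectors
\[
v_j=\sqrt{\tfrac{B}{B-1}}\,\big(e_j-\tfrac1B\mathbf 1\big)\in\RR^B,\qquad \ip{v_i}{v_j}=-\tfrac1{B-1}\quad(i\ne j).
\]
A word $s\in\{1,\dots,B\}^L$ has signal $X_s=(v_{s_1},\dots,v_{s_L})$, so that $\|X_s\|^2=L$ and $FX_s\sim\cN(0,I_M)$. Centering removes from the codewords of \cite{BK14} a common known vector, which uses a fraction $1/B$ of the power. All comparisons below are between centered codes. The section error rate $\SER$ of an estimate $\hat s$ is the fraction of $l$ with $\hat s_l\ne s_l$.

For a \emph{tilt} $\theta>-1$, write $\lambda=1+\theta$ and $D(\theta)=\frac12(\theta-\log(1+\theta))$, and define
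\begin{equation}\label{eq:tilt}
\ell_s=\lambda^{-M/2}\exp\Big(\frac{\theta}{2\lambda}\|FX_s\|^2\Big),\qquad
Z=B^{-L}\sum_s\ell_s,\qquad \pi_F(s)=\frac{\ell_s}{B^LZ}.
\end{equation}
Then $\EE\ell_s=\EE Z=1$. The measure $\pi_F$ is that of a Hopfield model with Potts spins, and it treats all sections alike. The \emph{tilted code} draws $s$ from $\pi_F$, and the channel output is
\[
Y=\lambda^{-1/2}FX_s+\xi,\qquad \xi\sim\cN(0,\sigma^2I_M).
\]
We write $\PP$ for the law of $(F,s,\xi)$. The case $\theta=0$ is the ordinary code.

In the \emph{planted law} $\QQ$, the word $s$ is uniform and, given $s$, the dictionary has density $\ell_s$ with respect to the Gaussian law. The noise is unchanged. Thus $d\PP/d\QQ=1/Z$. Since $\ell_s$ only multiplies the variance of $FX_s$ by $\lambda$, under $\QQ$ we can write, with $X=X_s$,
\begin{equation}\label{eq:planted}
F=W+(\sqrt\lambda-1)\,zX\T/L,\qquad z=WX,\qquad Y=z+\xi,
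\end{equation}
where $W$ has i.i.d.\ $\cN(0,1/L)$ entries.

We use two standard bounds \cite{BLM}. A $1$-Lipschitz function of independent standard Gaussians exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. Also, $\Pr(\chi^2_M\ge(1+x)M)\le e^{-MD(x)}$ for $x\ge0$.

\section{Free entropy analysis}\label{sec:free}

In Secs.~\ref{sec:free}--\ref{sec:DE}, the parameters $B,\rho,\theta$ are fixed and $L\to\infty$. An event is \emph{overwhelming} if its probability is at least $1-e^{-cL}$ for some $c>0$ and all large $L$.

For a large constant $C_1$, the event $\mathcal K=\{\|W\|_{\rm op}\le C_1,\ \|\xi\|^2\le C_1L\}$ is overwhelming. Suppose a function of $(\sqrt L\,W,\xi)$ is $O(L^{-1/2})$-Lipschitz on $\mathcal K$. It extends to the whole space with the same constant. Hence there are numbers $\mu_L$ such that, for each $\delta>0$, it lies within $\delta$ of $\mu_L$ with overwhelming probability. We call such a function \emph{concentrated}.

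\begin{lemma}\label{lem:Z}
Assume one of the following:
\begin{itemize}
\item[(A)] $\theta^2\le1-e^{-\rho}$, with any $B\ge2$;
\item[(B)] $\theta>0$, $D(\theta)<\rho$, and $B$ exceeds a constant $B_0(\theta,\rho)$.
\end{itemize}
Then for each $\eta>0$ the event $|\log Z|\le\eta L$ is overwhelming under $\PP$. Moreover, every event that is overwhelming under $\QQ$ is overwhelming under $\PP$.
\end{lemma}

\begin{IEEEproof}
The main step is to show that
\begin{equation}\label{eq:QZ}
\QQ(Z\le e^{\eta L})\to1\qquad\text{for every }\eta>0 .
\end{equation}
Fix the planted word $s$. If $s'$ agrees with $s$ on a fraction $\tau$ of the sections, its overlap is $q=\ip{X_s}{X_{s'}}/L=(B\tau-1)/(B-1)$. Under $\QQ$ we have $FX_{s'}\sim\cN(0,(1+\theta q^2)I_M)$, so
\[
\EE_\QQ\,\ell_{s'}=(1-\theta^2q^2)^{-M/2}\qquad\text{if }\theta^2q^2<1 .
\]
The fraction of words with overlap $q$ is at most $e^{-L\Lambda(q)}$, where $\Lambda(q)$ is the binary divergence of $\tau$ from $1/B$. One has $\Lambda(0)=\Lambda'(0)=0$ and
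\[
\Lambda''(q)=\frac{B-1}{(1+(B-1)q)(1-q)} .
\]
So $\Lambda''\ge B-1$ for $q\le0$, and $\Lambda'(q)\ge\log(1+(B-1)q)$ for $q\ge0$. By concavity of the logarithm, for any $q_0\in(0,1]$,
\begin{equation}\label{eq:Lambda}
\Lambda(q)\ge\frac{q^2}{2q_0}\log(1+(B-1)q_0)\qquad\text{for all }q\le q_0 .
\end{equation}

\emph{Case (A).} By convexity, $-\log(1-\theta^2q^2)\le-q^2\log(1-\theta^2)\le\rho q^2$. Together with \eqref{eq:Lambda} for $q_0=1$, this shows that each of the $L+1$ overlaps contributes $O(1)$ to $\EE_\QQ Z$. Markov's inequality gives \eqref{eq:QZ}.

\emph{Case (B), small overlaps.} Choose $q_0\in(0,1)$ with $\theta^2q_0^2\le\frac12$ and $4\theta^2q_0\le\rho$. For large $B$ we have $1/(B-1)\le q_0$, and \eqref{eq:Lambda} gives, for $q\le q_0$,
\[
\Lambda(q)\ge\frac{q^2\log B}{4q_0}\ge\alpha\theta^2q^2\ge-\frac\alpha2\log(1-\theta^2q^2).
\]
These overlaps therefore contribute $O(L)$ to $\EE_\QQ Z$.

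\emph{Case (B), large overlaps.} Let $q>q_0$, and let $A$ be the set of sections on which $s'$ agrees with $s$. Condition on the $\sigma$-field $\mathcal G$ generated by the vectors $F_lv_{s_l}$. Since $\ell_s$ is $\mathcal G$-measurable, planting does not affect the conditional law. Thus $FX_{s'}$ is conditionally $\cN(T_A,(1-\nu)I_M)$, where
\[
T_A=\sum_{l\in A}F_lv_{s_l}-\frac1{B-1}\sum_{l\notin A}F_lv_{s_l},\qquad \nu=\tau+\frac{1-\tau}{(B-1)^2}.
\]
A Gaussian integral gives
\[
\EE_\QQ[\ell_{s'}\mid\mathcal G]=(1+\theta\nu)^{-M/2}\exp\frac{\theta\|T_A\|^2}{2(1+\theta\nu)} .
\]
Under $\QQ$, the entries of $T_A$ are i.i.d.\ centered Gaussians of variance $\nu+\theta q^2$. This is at most $\nu(1+\theta\nu)$, because $0<q\le\tau\le\nu$.

Choose $\eta_0>0$ such that $\eta_1=\rho-D(\theta)-\theta\eta_0/2>0$. Outside an event of probability at most $2^Le^{-MD(\eta_0)}$, all these sets $A$ satisfy $\|T_A\|^2\le(1+\eta_0)\nu(1+\theta\nu)M$. Since $D(\theta\nu)\le\nu D(\theta)$, we then have $\EE_\QQ[\ell_{s'}\mid\mathcal G]\le e^{M\nu(\rho-\eta_1)}$. The words with a given $A$ form a fraction at most $B^{-\tau L}\le e^{\rho-\tau\rho M}$ of all words. So the conditional mean of the large-overlap part of $Z$ is at most
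\[
2^Le^{\rho}\exp\big(-M\,[\,q_0\eta_1-\rho/(B-1)^2\,]\big).
\]
If $B$, and hence $\alpha$, is large enough, this bound and the exceptional probability both tend to $0$. This proves \eqref{eq:QZ}.

\emph{Return to $\PP$.} We have $\QQ(Z<\frac12)=\EE[Z\,\mathbf 1_{Z<1/2}]\le\frac12$. Hence, for every $\eta>0$ and large $L$,
\[
\PP(Z\ge\tfrac12)\ge e^{-\eta L}\,\QQ(\tfrac12\le Z\le e^{\eta L})\ge\tfrac13e^{-\eta L}.
\]
On $\{\|F\|_{\rm op}\le C_1\}$, each $\|FX_s\|^2$ is $2C_1\sqrt L$-Lipschitz in $\sqrt LF$. So $L^{-1}\log Z$ is concentrated under $\PP$, and the last display forces $\liminf\mu_L\ge0$. Thus $Z\ge e^{-\eta L}$ is overwhelming. The upper bound follows from $\EE Z=1$. Finally, every event $\mathcal E$ satisfies $\PP(\mathcal E)\le\PP(Z<e^{-\eta L})+e^{\eta L}\QQ(\mathcal E)$, and we may take $\eta$ as small as we like.
\end{IEEEproof}

\section{Approximate message passing algorithm}\label{sec:amp}

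Let $-1<\theta\le\snr$, and define $\kappa\ge0$ by \eqref{eq:split}. Multiplying \eqref{eq:tilt} by the likelihood gives the posterior
\begin{equation}\label{eq:post}
\PP(s\mid F,Y)\propto\exp\Big(\frac{\snr}{\sqrt\lambda}\ip{Y}{FX_s}-\frac\kappa2\|FX_s\|^2\Big).
\end{equation}
For $\kappa>0$ this is the posterior of an ordinary code with signal to noise ratio $\kappa$ and a rescaled output. No new decoder is needed. We take the AMP of \cite{BK14} for this posterior, with $F_{\mu i}^2$ replaced by its mean. Starting from $a^0=0$ and $g^{-1}=0$, it reads
\begin{equation}\label{eq:amp}
\boxed{\begin{aligned}
V^t&=1-\|a^t\|^2/L,&\omega^t&=Fa^t-V^tg^{t-1},\\
g^t&=\frac{\snr\,\lambda^{-1/2}Y-\kappa\,\omega^t}{1+\kappa V^t},\qquad&
h^{t+1}&=F\T g^t+\frac{\alpha\kappa}{1+\kappa V^t}\,a^t,\\
a^{t+1}&=f(h^{t+1}).&&
\end{aligned}}
\end{equation}
Here $f$ acts on each section by $f(h)=\sum_jv_je^{\ip{v_j}{h}}/\sum_je^{\ip{v_j}{h}}$. The decision $\hat s^t_l$ is the position of the largest entry of $h^t_l$, and $\SER^t$ is its error rate. The first decision is the \emph{one-step decoder}
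\begin{equation}\label{eq:onestep}
\hat s_l=\arg\max_j\,(F_l\T Y)_j ,
\end{equation}
which depends on neither $\theta$ nor $\snr$.

At $\theta=\snr$ we have $\kappa=0$, and the tilt cancels the interaction between sections. The posterior \eqref{eq:post} is then a product, and $a^1$ is the exact posterior mean at every finite size. It remains to see how much rate is left.

\section{Asymptotic analysis of AMP}\label{sec:DE}

Consider the single-section channel $h=\gamma v_1+\sqrt\gamma\,\zeta$ with $\zeta\sim\cN(0,I_B)$. Its posterior mean is $f(h)$. Its mean square error and error probability are
\[
m_B(\gamma)=\EE\|f(h)-v_1\|^2,\qquad P_B(\gamma)=\Pr\Big(\max_{j\ge2}\zeta_j>\zeta_1+\sqrt{\gamma B/(B-1)}\Big).
\]
Both are continuous and decreasing. With $\gamma^0=0$, define the density evolution
\begin{equation}\label{eq:DE}
E^t=m_B(\gamma^t),\qquad\gamma^{t+1}=\alpha\,G_\theta(E^t),\qquad G_\theta(E)=\theta+\frac{\kappa}{1+\kappa E}.
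\end{equation}
On $[0,1]$ we have $G_\theta(E)\ge G_\theta(1)=2\lambda R_\infty>0$. At $\theta=0$ one recovers $G_0(E)=1/(\sigma^2+E)$, as in \cite{BK14}.

\begin{theorem}\label{th:DE}
Let $-1<\theta\le\snr$ and assume (A) or (B). For all $t\ge1$ and $\delta>0$, with overwhelming probability under $\PP$, the four quantities
\[
\frac{\|FX_s\|^2}{\lambda M},\qquad-\frac{\log\pi_F(s)}{M},\qquad\frac{\|a^t-X_s\|^2}{L},\qquad\SER^t
\]
lie within $\delta$ of $1$, $\ R=\rho-D(\theta)$, $\ E^t$ and $P_B(\gamma^t)$, respectively.
\end{theorem}

So the tilted code has unit power and rate $R$. To obtain a code with equiprobable messages, draw $e^{M(R-2\delta)}$ words independently from $\pi_F$. By the second statement, only a vanishing fraction of them are repeated.

\begin{IEEEproof}
By Lemma~\ref{lem:Z} it suffices to work under $\QQ$, and by symmetry we may fix $X=X_s$. The first quantity is $\chi^2_M/M$. This also shows that $M^{-1}\log\ell_s$ is close to $D(\theta)$. The second statement follows, since $-\log\pi_F(s)=L\log B-\log\ell_s+\log Z$.

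\emph{A reference iteration.} We use \cite[Thm.~1]{BMN20}, rescaled to entries of variance $1/L$. Let $\varphi_t:\RR^N\to\RR^N$ and $\psi_t:\RR^M\to\RR^M$ be deterministic and Lipschitz uniformly in $L$. Suppose that their normalized expected inner products converge on jointly Gaussian inputs with i.i.d.\ coordinates. Put $U^0=0$. Recursively, let $\Omega^t$ and $U^{t+1}$ have i.i.d.\ centered Gaussian entries with variances $\lim L^{-1}\EE\|\varphi_t(U^t)\|^2$ and $\lim L^{-1}\EE\|\psi_t(\Omega^t)\|^2$, assumed positive. Starting from $u^0=0$ and $\psi_{-1}=0$, let
\begin{align*}
w^t&=W\varphi_t(u^t)-L^{-1}\EE[\operatorname{div}\varphi_t(U^t)]\,\psi_{t-1}(w^{t-1}),\\
u^{t+1}&=W\T\psi_t(w^t)-L^{-1}\EE[\operatorname{div}\psi_t(\Omega^t)]\,\varphi_t(u^t).
\end{align*}
Then any uniformly pseudo-Lipschitz function of $u^t$ differs from its expectation at $U^t$ by $o(1)$ in probability.

Set
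\[
d_t=1+\kappa E^t,\qquad k_t=\frac\kappa{d_t},\qquad n_t=\sqrt\lambda-\frac1{\sqrt\lambda\,d_t},\qquad p_t=n_t+k_t(1-E^t).
\]
Substituting $\snr=\lambda(1+\kappa)-1$ verifies the three identities
\begin{align}
d_tp_t&=\snr/\sqrt\lambda-\kappa(\sqrt\lambda-1)(1-E^t),\label{eq:i1}\\
G_\theta(E^t)&=p_t+(\sqrt\lambda-1)\,n_t,\label{eq:i2}\\
G_\theta(E^t)&=n_t^2+k_t^2E^t(1-E^t)+\snr/(\lambda d_t^2).\label{eq:i3}
\end{align}
Condition on $\xi$, for which $\|\xi\|^2/M\to\sigma^2$, and choose
\[
\varphi_t(u)=p_tX-k_tf(\gamma^tX+u),\qquad\psi_t(w)=w+\frac{\snr}{\sqrt\lambda\,d_t}\,\xi .
\]
The required limits exist, since $\varphi_t$ acts identically on all sections up to a relabeling and $\psi_t$ is affine.

Suppose $U^t$ has variance $\gamma^t$. Because $f$ is a posterior mean, both $\|f\|^2/L$ and $\ip Xf/L$ have mean $1-E^t$ at $\gamma^tX+U^t$. Its divergence is the trace of the posterior covariance, which has mean $LE^t$. Hence $\Omega^t$ has variance $n_t^2+k_t^2E^t(1-E^t)$. This is positive: $n_t>0$ if $t=0$ or $\kappa=0$, and otherwise the second term is positive. By \eqref{eq:i3}, $U^{t+1}$ has variance $\gamma^{t+1}$, which closes the induction. With $\bar a^t=f(\gamma^tX+u^t)$ and $\bar g^t=\psi_t(w^t)$, the reference iteration is
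\begin{align}
\bar g^t&=W(p_tX-k_t\bar a^t)+k_tE^t\bar g^{t-1}+\frac{\snr}{\sqrt\lambda\,d_t}\,\xi,\label{eq:ref1}\\
W\T\bar g^t&=u^{t+1}+(M/L)(p_tX-k_t\bar a^t).\label{eq:ref2}
\end{align}

\emph{Comparison with AMP.} Write $\simeq$ for equality up to a vector of norm $o(\sqrt L)$ in probability. Suppose $a^t\simeq\bar a^t$ and $g^{t-1}\simeq\bar g^{t-1}$, as holds at $t=0$. Then $V^t\to E^t$, and \eqref{eq:planted} gives
\[
Fa^t\simeq W\bar a^t+(\sqrt\lambda-1)(1-E^t)WX .
\]
Insert this and $Y=WX+\xi$ into \eqref{eq:amp}. By \eqref{eq:i1} and \eqref{eq:ref1}, we get $g^t\simeq\bar g^t$. Next, \eqref{eq:ref2} gives $\ip z{\bar g^t}/L=\ip X{W\T\bar g^t}/L\to\alpha n_t$. Therefore
\[
h^{t+1}\simeq u^{t+1}+\alpha(p_tX-k_t\bar a^t)+(\sqrt\lambda-1)\alpha n_tX+\alpha k_t\bar a^t=u^{t+1}+\gamma^{t+1}X,
\]
by \eqref{eq:i2}. So $a^{t+1}\simeq\bar a^{t+1}$. It follows that the average over sections of any Lipschitz function of $(h_l^t,s_l)$ converges in probability to its value for the single-section channel with parameter $\gamma^t$.

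\emph{Exponential bounds.} Note that $0\le V^t\le1$ and that $V^t$ is $2L^{-1/2}$-Lipschitz in $a^t$. By induction on $t$, on $\mathcal K$ the vectors $a^t,g^t,h^t$ have norm $O(\sqrt L)$ and are $O(1)$-Lipschitz in $(\sqrt LW,\xi)$. The section averages above are therefore concentrated, so they are close to their limits with overwhelming probability. This covers the square error. For $\SER^t$, bound the error indicator above and below by Lipschitz functions; ties have probability zero in the limiting channel.
\end{IEEEproof}

Fix a target $0<\epsilon<1-1/B$ and let $P_B(\gamma_\epsilon)=\epsilon$. The sequence $\gamma^t$ increases to the smallest fixed point of \eqref{eq:DE}. Hence $P_B(\gamma^t)<\epsilon$ for large $t$ if and only if
\begin{equation}\label{eq:thr}
\rho<\rho_\epsilon(\theta):=\log B\Big/\max_{0\le\gamma\le\gamma_\epsilon}\frac{\gamma}{G_\theta(m_B(\gamma))} .
\end{equation}
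The threshold of the ordinary code is $\rho_\epsilon(0)$. It is the BP threshold of \cite{BK14} when $\epsilon$ lies between the error rates on the two sides of that transition.

\begin{corollary}\label{cor}
(i) Fix $B\ge2$ and $0<\epsilon<1-1/B$. For every $\snr$ except at most one value, some tilted code satisfying (A) has rate strictly above $\rho_\epsilon(0)$ and has $P_B(\gamma^t)<\epsilon$ for large $t$.

(ii) Let $0<\theta\le\snr$, $0<R<R^*(\theta)$ and $\epsilon>0$. For all large $B$, the tilted code of rate $R$ satisfies (B) and has $P_B(\gamma^t)<\epsilon$ for all $t\ge1$. In particular, $\theta=\snr$ achieves every $R<C$.
\end{corollary}

\begin{IEEEproof}
(i) We have
\[
\partial_\theta G_\theta(E)\big|_{\theta=0}=1-\frac{1+\snr}{(1+\snr\,E)^2},
\]
which has the sign of $E-E_c$, where $E_c=1/(1+\sqrt{1+\snr})$. Let $\Gamma$ be the set of maximizers of $\gamma(\sigma^2+m_B(\gamma))$ on $[0,\gamma_\epsilon]$. It is compact and does not contain $0$.

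Suppose $m_B-E_c$ has one strict sign on $\Gamma$, and give $\theta$ that sign. The one-sided derivative of the maximum in \eqref{eq:thr} is the largest derivative over $\Gamma$, so it is negative. Thus $\rho_\epsilon(\theta)\ge\rho_\epsilon(0)+c|\theta|$ for small $|\theta|$, whereas $D(\theta)=O(\theta^2)$. Take $\theta$ small and $\rho$ just below $\rho_\epsilon(\theta)$. Then (A) holds and $\rho-D(\theta)>\rho_\epsilon(0)$.

Suppose the sign condition fails at two noise levels $\sigma_1^2<\sigma_2^2$. Then there are maximizers $\gamma_1,\gamma_2$ for these levels with
\[
m_B(\gamma_1)\le E_c(\sigma_1^2)<E_c(\sigma_2^2)\le m_B(\gamma_2).
\]
Adding the two optimality inequalities gives $(\sigma_2^2-\sigma_1^2)(\gamma_2-\gamma_1)\ge0$. This contradicts the monotonicity of $m_B$.

(ii) Since $R^*(\theta)=\lambda R_\infty-D(\theta)$, the dictionary rate $\rho=R+D(\theta)$ satisfies $D(\theta)<\rho<\lambda R_\infty$. So (B) holds for large $B$, and $\gamma^t\ge\gamma^1=(\lambda R_\infty/\rho)\,2\log B$. The maximum of $B$ standard Gaussians is $(1+o(1))\sqrt{2\log B}$, so $P_B(\gamma^1)\to0$.
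\end{IEEEproof}

The proof also says which codewords are easy. High energy helps when the bottleneck of the density evolution has mean square error above $E_c$, and low energy helps when it lies below. At $\snr=15$, the value used in \cite{BK14}, $E_c=1/5$. There $R_\infty\approx0.68$ bits, $R^*(3)\approx1.54$ bits and $R^*(15)=2$ bits.

\section{A greedy encoder for large sections}\label{sec:greedy}

From now on $\rho$ is fixed, and $o(1)$ refers to $\min(B,L)\to\infty$ with no relation between $B$ and $L$. Put $b=\sqrt{2\log B}$ and $\theta_\rho=\rho/R_\infty-1$. As $\rho$ runs over $[R_\infty,\snr/2]$, the tilt $\theta_\rho$ runs over $[0,\snr]$, and
\begin{equation}\label{eq:Rone}
R_1(\rho):=\rho-D(\theta_\rho)=\frac12\log\frac{\rho}{R_\infty}+\frac12-\frac\rho{\snr}
\end{equation}
equals $R^*(\theta_\rho)$. In particular $R_1(\snr/2)=C$.

The encoder has a parameter $\theta>0$. Let
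\[
\tau_l=\frac lL,\qquad r(\tau)=\frac{\theta^2\tau}{2(1+\theta\tau)},\qquad K_l=\big\lfloor B^{\,r(\tau_{l-1})/\rho}\big\rfloor ,
\]
and suppose $r(1)<\rho$, so that $1\le K_l\le B$. In section $l$, fix $\lfloor B/K_l\rfloor$ disjoint bins of $K_l$ indices each. A message names one bin in each section. Starting from $S_0=0$, the encoder computes
\begin{equation}\label{eq:greedy}
\boxed{\ s_l=\arg\max_{j\in\text{bin }l}\ip{F_lv_j}{S_{l-1}},\qquad S_l=S_{l-1}+F_lv_{s_l}\ }
\end{equation}
and sends $\sqrt M\,S_L/\|S_L\|$. This is a multiple of $FX_s$ with power exactly $1$. The receiver applies \eqref{eq:onestep} and reads off the bins, so a message symbol is correct whenever $\hat s_l=s_l$. Each side uses $O(MN)$ operations.

\begin{theorem}\label{th:greedy}
Let $R_\infty\le\rho\le\snr/2$, $R<R_1(\rho)$ and $\epsilon>0$. There are $\theta,c>0$ such that, for all sufficiently large $B$ and $L$, the encoder \eqref{eq:greedy} has at least $e^{MR}$ messages and the one-step decoder satisfies
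\[
\Pr(\SER>\epsilon)\le e^{-cM}.
\]
The probability is over the Gaussian dictionary, a uniform message and the noise.
\end{theorem}

\begin{IEEEproof}
At $\theta=\theta_\rho$ we have $\theta/\lambda\le2R_\infty<1$, and hence $r(1)=\theta^2/(2\lambda)<\lambda R_\infty=\rho$. So we can fix $\theta>\theta_\rho$ with $r(1)<\rho$ and $\rho-D(\theta)>R$. Since $\int_0^1r=D(\theta)$ and $L=o(M)$, the set $\mathcal M$ of messages satisfies
\begin{equation}\label{eq:count}
B^L/|\mathcal M|\le2^L\prod_lK_l\le e^{M(D(\theta)+o(1))}.
\end{equation}
This gives the rate.

\emph{Step 1: the encoder reaches energy $\lambda M$.} Fix the message. Let $u_l$ be the unit vector along $S_{l-1}$, with $u_1$ arbitrary; note that $K_1=1$. Given the past, $\zeta_l=\sqrt L\,F_l\T u_l$ is standard Gaussian. It determines $s_l$ and is independent of $(I-u_lu_l\T)F_l$. Hence the variables
\[
A_l=\sqrt{L/M}\max_{j\in\text{bin }l}\ip{v_j}{\zeta_l},\qquad H_l=\frac LM\big\|(I-u_lu_l\T)F_lv_{s_l}\big\|^2
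\]
are all independent, and $H_l\sim\chi^2_{M-1}/M$. The energies $y_l=\|S_l\|^2/M$ obey
\[
y_l=\big(\sqrt{y_{l-1}}+A_l/L\big)^2+H_l/L .
\]
The maximum in $A_l$ has mean $\sqrt{2\log K_l}+O(1)$ and variance at most $1$. Thus $\varepsilon_l=A_l-\sqrt{2r(\tau_{l-1})}$ has second moment $o(1)$, uniformly in $l$. The quantity
\[
\Delta=\Big(\frac1L\sum_l\big[\varepsilon_l^2+(\sqrt{H_l}-1)^2\big]\Big)^{1/2}
\]
therefore has mean $o(1)$. It is distributed as an $M^{-1/2}$-Lipschitz function of standard Gaussians. So $\Pr(\Delta>\delta)\le e^{-\delta^2M/8}$ for each fixed $\delta>0$ and large $B,L$.

The function $y(\tau)=\tau(1+\theta\tau)$ satisfies $y'=1+2\sqrt{2ry}$, $\ \sqrt{2r}\le\theta\sqrt y$ and $y\le y(1)=\lambda$. Put $\delta_l=|y_l-y(\tau_l)|$. The bound on $r$ gives
\[
\sqrt{2r(\tau_{l-1})}\;\big|\sqrt{y_{l-1}}-\sqrt{y(\tau_{l-1})}\big|\le\theta\,\delta_{l-1},
\]
and we also have $2\sqrt{y_{l-1}}\le1+\lambda+\delta_{l-1}$. Consequently
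\[
\delta_l\le\Big(1+\frac{2\theta+|\varepsilon_l|}L\Big)\delta_{l-1}+\frac{(1+\lambda)|\varepsilon_l|+|H_l-1|}{L}+\frac{A_l^2+\theta}{L^2}.
\]
When $\Delta\le1$, iterating gives $\delta_L=O(\Delta+1/L)$. Hence, for every $\eta>0$,
\begin{equation}\label{eq:energy}
\Pr\big(\|S_L\|^2<(\lambda-\eta)M\big)\le e^{-c(\eta)M}.
\end{equation}

\emph{Step 2: a planted word is decoded.} For a fixed word $s$, let $\mathcal E_s$ be the event that sending $\sqrt MFX_s/\|FX_s\|$ results in $\SER>\epsilon$. Under $\QQ$ given $s$, we can write
\[
F=\sqrt\lambda\,zX\T/L+W'(I-XX\T/L),\qquad Y=\sqrt Mz/\|z\|+\xi,
\]
where $z\sim\cN(0,I_M)$ and $W'$ is an independent Gaussian dictionary. Then $\zeta=\sqrt L\,W'^{\mathsf T}Y/\|Y\|$ is standard Gaussian, and
\[
\frac{\sqrt L\,F\T Y}{\|Y\|}=\zeta+\mu X,\qquad
\mu\sqrt{\frac LM}=\sqrt\lambda\,\frac{\ip zY}{\sqrt M\|Y\|}-\frac{\ip\zeta X}{\sqrt{LM}} .
\]
The last expression tends to $\sqrt{\lambda/(1+\sigma^2)}=\sqrt{2\lambda R_\infty}>\sqrt{2\rho}$. Its deviations of fixed size have probability exponentially small in $M$. Outside such an event, $\mu\ge(1+\delta)b$ for some fixed $\delta>0$.

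An error in section $l$ then requires $\max_j\zeta_{l,j}-\zeta_{l,s_l}\ge(1+\delta)b$. These differences are i.i.d.\ and $\sqrt2$-Lipschitz, with mean at most $b$. So each exceeds the bound with probability at most $B^{-\delta^2/2}$, and more than $\epsilon L$ do so with probability at most $2^LB^{-\epsilon\delta^2L/2}$. We conclude that
\begin{equation}\label{eq:plantederr}
\EE[\ell_s\mathbf 1_{\mathcal E_s}]=\QQ(\mathcal E_s\mid s)\le e^{-c_1M}
\end{equation}
for some $c_1>0$.

\emph{Step 3: counting.} If $\|FX_s\|^2\ge(\lambda-\eta)M$, then $\ell_s\ge e^{M(D(\theta)-\eta/2)}$. Distinct messages produce distinct words. By \eqref{eq:count}, \eqref{eq:energy} and \eqref{eq:plantederr},
\[
\Pr(\SER>\epsilon)\le e^{-c(\eta)M}+\frac{e^{-M(D(\theta)-\eta/2)}}{|\mathcal M|}\sum_s\EE[\ell_s\mathbf 1_{\mathcal E_s}]
\le e^{-c(\eta)M}+e^{M(\eta/2-c_1+o(1))}.
\]
Take $\eta=c_1$.
\end{IEEEproof}

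\section{The limit of one-step decoding}\label{sec:converse}

We now let the encoder send any vector, whether or not it is a superposition of columns. Given $F$, let $\mathcal S_\epsilon$ be the set of words $s$ for which some $x\in\RR^M$ with $\|x\|^2\le M$ makes the decoder \eqref{eq:onestep}, applied to $Y=x+\xi$, achieve $\EE_\xi\,\SER\le\epsilon$. A code with average section error rate at most $\epsilon/2$ has at least half of its words in $\mathcal S_\epsilon$.

\begin{theorem}\label{th:converse}
Let $\rho\ge R_\infty$ and $\delta>0$, and let $R_1(\rho)$ be given by \eqref{eq:Rone}. There are $\epsilon,c>0$ such that, for all sufficiently large $B$ and $L$, with probability at least $1-e^{-cM}$ over $F$,
\[
|\mathcal S_\epsilon|\le e^{M(R_1(\rho)+\delta)} .
\]
\end{theorem}

\begin{IEEEproof}
Since $B^L\le e^{\rho M}$, we may assume $\theta_\rho>0$. We show that every word of $\mathcal S_\epsilon$ has high energy. Constants $C_2,C_3$ depend only on $\rho$.

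Let $d(s,s')$ be the fraction of sections in which two words differ, so that $\|X_s-X_{s'}\|^2\le4L\,d(s,s')$. By a union bound over at most $e^{2\rho M}$ pairs, outside an event exponentially small in $M$,
\begin{equation}\label{eq:rip}
\|FX_s\|\le C_2\sqrt M,\qquad\|FX_s-FX_{s'}\|\le C_2\sqrt{M\,d(s,s')}\qquad\text{for all }s,s'.
\end{equation}

For a fixed unit vector $u$, we have
\[
\phi(u):=\max_s\ip{FX_s}u=L^{-1/2}\sum_l\max_j\ip{v_j}{\zeta_l}
\]
with independent standard Gaussian vectors $\zeta_l$. Each maximum is nonnegative, since $\sum_jv_j=0$. Fix $\eta\in(0,1)$. The variables $\ip{v_j}{\zeta_l}$ have unit variance and negative correlations. By Slepian's inequality, their maximum is below $(1-\eta)b$ with probability at most $\Pr(\cN(0,1)\le(1-\eta)b)^B$, which is at most $\exp(-B^\eta)$ for large $B$. Hence
\[
\Pr\big(\phi(u)<(1-\eta)^2b\sqrt L\big)\le2^L\exp(-\eta LB^\eta).
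\]
As $M=o(LB^\eta)$, this survives a union bound over an $\eta$-net of the sphere with $(3/\eta)^M$ points. By \eqref{eq:rip}, $\phi$ is $C_2\sqrt M$-Lipschitz. Also $b\sqrt L=(1+o(1))\sqrt{2\rho M}$. So, outside an exponentially small event,
\begin{equation}\label{eq:unif}
\max_s\ip{FX_s}y\ge(\sqrt{2\rho}-C_3\eta)\sqrt M\,\|y\|\qquad\text{for all }y\in\RR^M .
\end{equation}

Take $s\in\mathcal S_\epsilon$ and a corresponding $x$. The decision $\hat s$ maximizes $\ip{FX_{\hat s}}Y$. By \eqref{eq:rip} and \eqref{eq:unif},
\[
\ip{FX_s}Y\ge\big(\sqrt{2\rho}-C_3\eta-C_2\sqrt{\SER}\big)\sqrt M\,\|Y\| .
\]
Average over $\xi$. We have $\EE\|Y\|^2=\|x\|^2+M\sigma^2$ and $\operatorname{Var}\|Y\|\le\sigma^2$, so the Cauchy--Schwarz inequality gives
\[
\ip{FX_s}x\ge\big(\sqrt{2\rho}-C_3\eta-C_2\sqrt\epsilon-o(1)\big)\sqrt M\,\big(\|x\|^2+M\sigma^2\big)^{1/2}.
\]
For small $\eta$ and $\epsilon$ the right side is positive, so $x\ne0$. Moreover $\|x\|^2+M\sigma^2\ge(1+\sigma^2)\|x\|^2$ and $2\rho(1+\sigma^2)=1+\theta_\rho$. Given $0<\theta'<\theta_\rho$, we can thus choose $\eta$ and $\epsilon$ so that every $s\in\mathcal S_\epsilon$ has $\|FX_s\|^2\ge(1+\theta')M$.

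The expected number of words with this energy is at most $e^{M(\rho-D(\theta'))}$. Choose $\theta'$ with $D(\theta')\ge D(\theta_\rho)-\delta/2$ and apply Markov's inequality.
\end{IEEEproof}

By Theorems~\ref{th:greedy} and~\ref{th:converse}, for $R_\infty\le\rho\le\snr/2$ the largest rate that one iteration decodes with vanishing section error rate is exactly $R_1(\rho)$. The function $R_1$ has its unique maximum at $\rho=\snr/2$. This is therefore the only dictionary rate at which one iteration reaches capacity.

\section{Perspectives}

The AMP threshold of an equal-power superposition code describes its typical codewords. A subcode selected by energy has a different threshold, which reaches capacity as $B$ grows.

Our results are asymptotic, and we have run no simulations. At $\theta=\snr$, Theorem~\ref{th:DE} gives the error rate $P_B(\gamma)$ with $\gamma=2\log B/(1-2(C-R)/\snr)$. This decays slowly in $B$, especially at high $\snr$, so at moderate $B$ the tilt should be optimized through \eqref{eq:thr}.

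The main open problem is an efficient encoder that attains Theorem~\ref{th:DE} at fixed $B$. The greedy encoder is proved to work only for large $B$, and its bin sizes vary between sections. Conditions (A) and (B) are sufficient, and we have not located the exact range of tilts for which Lemma~\ref{lem:Z} holds. Nor do we claim that energy is the best selection criterion at fixed $B$. Combining it with power allocation or spatial coupling is a natural next step.

\begin{thebibliography}{99}

\bibitem{JB12} A.~Joseph and A.~R. Barron, ``Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.

\bibitem{BK14} J.~Barbier and F.~Krzakala, ``Replica analysis and approximate message passing decoder for superposition codes,'' in \emph{Proc. ISIT}, 2014, arXiv:1403.8024.

\bibitem{JB14} A.~Joseph and A.~R. Barron, ``Fast sparse superposition codes have near exponential error probability for $R<C$,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

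\bibitem{RGV17} C.~Rush, A.~Greig, and R.~Venkataramanan, ``Capacity-achieving sparse superposition codes via approximate message passing decoding,'' arXiv:1501.05892.

\bibitem{BK17} J.~Barbier and F.~Krzakala, ``Approximate message-passing decoder and capacity-achieving sparse superposition codes,'' arXiv:1503.08040.

\bibitem{BDM16} J.~Barbier, M.~Dia, and N.~Macris, ``Proof of threshold saturation for spatially coupled sparse superposition codes,'' arXiv:1603.01817.

\bibitem{RHV21} C.~Rush, K.~Hsieh, and R.~Venkataramanan, ``Capacity-achieving spatially coupled sparse superposition codes with AMP decoding,'' arXiv:2002.07844.

\bibitem{LLP21} L.~Liu, C.~Liang, J.~Ma, and L.~Ping, ``Capacity optimality of AMP in coded systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

\bibitem{RV19} C.~Rush and R.~Venkataramanan, ``The error probability of sparse superposition codes with approximate message passing decoding,'' arXiv:1712.06866.

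\bibitem{Marton} K.~Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.

\bibitem{Costa} M.~Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, 1983.

\bibitem{VT12} R.~Venkataramanan and S.~Tatikonda, ``Sparse regression codes for multi-terminal source and channel coding,'' arXiv:1212.2125.

\bibitem{VST14} R.~Venkataramanan, T.~Sarkar, and S.~Tatikonda, ``Lossy compression via sparse linear regression: Computationally efficient encoding and decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{RV26} G.~Reeves and R.~Venkataramanan, ``Lossy compression via sparse regression codes: Generalized construction and finite-length bounds,'' arXiv:2608.14494.

\bibitem{MGM08} R.~R. M\"uller, D.~Guo, and A.~L. Moustakas, ``Vector precoding for wireless MIMO systems and its replica analysis,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~26, 2008.

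\bibitem{KG24} A.~Kurmukova and D.~G\"und\"uz, ``Friendly attacks to improve channel coding reliability,'' preprint, 2024.

\bibitem{AC08} D.~Achlioptas and A.~Coja-Oghlan, ``Algorithmic barriers from phase transitions,'' in \emph{Proc. FOCS}, 2008.

\bibitem{KZ09} F.~Krzakala and L.~Zdeborov\'a, ``Hiding quiet solutions in random constraint satisfaction problems,'' \emph{Phys. Rev. Lett.}, vol.~102, 2009.

\bibitem{BMN20} R.~Berthier, A.~Montanari, and P.-M. Nguyen, ``State evolution for approximate message passing with non-separable functions,'' arXiv:1708.03950.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\end{thebibliography}

\end{document}
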